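\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Som}{\mathfrak{S}_\omega}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sP}{\mathsf{p}}
\newcommand{\ka}{\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
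\DeclareMathOperator{\rank}{rank}

\title{The reproducing kernels of Kalman smoothing for time-invariant well-posed linear systems and their Macaev-class perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite-dimensional linear SDEs, Aubin-Frankowski and Bensoussan expressed the covariance of the smoothing error, and a dual information kernel, as integrals along two closed-loop flows. We extend their theorem to well-posed linear systems in Hilbert space, where the noise and the sensors may both act on the boundary. We assume that the input-output map is time-invariant, or Lipschitz under time shifts, up to a perturbation in the Macaev ideal, and that the initial covariance and the terminal weight lie in this ideal. No smoothing property of the dynamics is required. With finitely many noise inputs and sensors, both kernels are again integrals along the closed-loop flows. Their integrands are high-frequency limits in which the noise intensities are corrected by the Riccati operators. Without the correction, the formula is wrong by a factor of two for a transport equation. The proof rests on a causal factorization on a finite horizon, which also holds with infinitely many channels and provides an innovation process. For a perturbation that is merely compact, an integral representation of this kind need not exist.
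\end{abstract}

\section{INTRODUCTION}

\textbf{Context.} Two reproducing kernels govern the smoothing problem for the linear system $dx=Fx\,dt+B\,dw$, $dy=Cx\,dt+db$ on $[0,T]$. One is the covariance $K$ of the smoothing error, and the other is the kernel $\Lambda$ of the information vectors. For a finite-dimensional state, \citet{AB} identified their reproducing kernel Hilbert spaces (RKHSs) and proved that
\begin{equation}\label{eq:old}
K(s,t)=\Phi_\Sigma(s,0)K_0\Phi_\Sigma(t,0)^*+\int_0^{\min(s,t)}\Phi_\Sigma(s,\tau)B(\tau)B(\tau)^*\Phi_\Sigma(t,\tau)^*\,d\tau,
\end{equation}
together with a time-reversed formula for $\Lambda$. Here $\Phi_\Sigma$ is the closed-loop flow of the solution $\Sigma$ of the backward Riccati equation, and the noise covariances have been absorbed into $B$ and $C$.

They anticipated only technical difficulties in passing to an infinite-dimensional state. However, when a wave or transport equation is excited and measured at the boundary, both $B$ and $C$ are unbounded, and the plant noise can reach the sensor as rough as it was emitted. The standard framework for such models is that of well-posed linear systems \citep{Sal,Sta05}. In this class \eqref{eq:old} is false, and our purpose is to find what replaces it.

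\medskip
\noindent\textbf{Main results.} We work under Assumption (A) of Section~\ref{sec:problem}. It asks that the map from the plant noise to the output commute with the delay by $h$ up to an error $O(h)$, once an operator of the Macaev ideal has been subtracted. This ideal contains all Schatten classes, and the initial covariance and terminal weight must belong to it too. The assumption covers the finite-dimensional systems with measurable coefficients considered by \citet{AB}. It also covers every time-invariant well-posed system with, for instance, trace-class endpoint data. Under (A) we prove the following.
\begin{itemize}
\item With finitely many noise inputs, \eqref{eq:old} holds with $BB^*$ replaced by $B_\ka S_\ka^{-1}B_\ka^*$, the integrand converging in $L^1$ as $\ka\to\infty$. Here $B_\ka$ is the response to an exponential pulse of width $1/\ka$, and $S_\ka\succcurlyeq\Id$ is an explicit matrix which depends on $\Sigma$. With finitely many sensors, the dual formula holds for $\Lambda$ (Theorem~\ref{thm:main}). In the same settings we obtain the Riccati equations, the filter and the smoother (Propositions~\ref{prop:riccati} and~\ref{prop:filter}).
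\item With any number of channels, the cost operator has a causal and causally invertible factor (Theorem~\ref{thm:fact}). Hence $K$ and $\Lambda$ are the covariances of a forward and a backward system driven by white noise (Theorem~\ref{thm:rkhs}), and the observations have an innovation process.
\end{itemize}
The matrix $S_\ka$ cannot be omitted (Section~\ref{sec:examples}), and the Macaev ideal cannot be replaced by the ideal of compact operators (Proposition~\ref{prop:counter}).

\medskip
\noindent\textbf{Related work.} Filtering in Hilbert space with bounded noise and observation operators is classical \citep{Ben}, and \citet{ABop} gave a closed form for $K$ in infinite dimension with bounded control and weighting operators. In finite dimension, \citet{Kur} showed that the smoothing error has the law of an Ornstein--Uhlenbeck process. The finite-horizon Riccati theories of \citet{PS} and \citet{LT} allow unbounded coefficients. They rely on parabolic smoothing or on limiting the combined unboundedness of $B$ and $C$, and the control weight appears in them unchanged.

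\citet{Sta97} and \citet{WW} discovered that this weight must be corrected in the \emph{algebraic} Riccati equation of a well-posed system. Our $S_\ka$ is a finite-horizon counterpart of their corrected weight, in the resolvent form used by \citet{Mik}. Those works obtain a causal factor from spectral factorization, which is not available on a finite horizon. There, factorization holds for Macaev-class perturbations of the identity \citep{GK}, fails in general \citep{Lar}, and was proved for scalar Wiener--Hopf operators by \citet{Bes} through canonical systems. Our cost operators are in general of neither type. We start instead from the monotonicity of the optimal cost in the horizon, familiar from the Chandrasekhar equations \citep{KSH}, and combine it with a trace inequality. To our knowledge, the resulting factorization and kernel formulas are new.

\medskip
Section~\ref{sec:setting} introduces the model and two control problems, and Section~\ref{sec:fact} proves the factorization. The kernels are computed in Section~\ref{sec:kernels} and their RKHSs described in Section~\ref{sec:rkhs}. Section~\ref{sec:filter} treats the estimators, Section~\ref{sec:summary} summarizes, and the Appendix contains the counterexample.

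\section{FILTERING AND SMOOTHING FOR WELL-POSED SYSTEMS}\label{sec:setting}

\subsection{STATEMENT OF THE PROBLEM}\label{sec:problem}

Let $X,U,Y$ be real separable Hilbert spaces, and set $\cU=L^2(0,T;U)$ and $\cY=L^2(0,T;Y)$. On both function spaces, $\pi_t$ is multiplication by $1_{[0,t]}$ and $\pi^t=\Id-\pi_t$. The delay $\theta_h$ is given by $(\theta_hu)(t)=u(t-h)$ for $t\ge h$, and by $0$ for $t<h$. An operator $V$ is \emph{causal} if $\pi_tV\pi^t=0$ for all $t$. We write $\cU^t=\pi^t\cU$.

\begin{definition}
A \emph{well-posed system} consists of bounded operators $\Phi(t,s):X\to X$, $\cB_t:\cU\to X$, $\cC_t:X\to\cY$ and a bounded causal operator $\cD:\cU\to\cY$ such that, for $0\le r\le s\le t\le T$, we have $\Phi(t,t)=\Id$, $\Phi(t,s)\Phi(s,r)=\Phi(t,r)$ and
\begin{equation}\label{eq:axioms}
\cB_t\pi_s=\Phi(t,s)\cB_s,\qquad \pi^t\cC_s=\cC_t\Phi(t,s),\qquad \pi^t\cD\pi_t=\cC_t\cB_t .
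\end{equation}
\end{definition}

These are the usual concatenation rules \citep{Sta05,Sch}. Starting from $a$ at time $s$, an input $u\in\cU^s$ produces the state $\Phi(t,s)a+\cB_tu$ and the output $\cC_sa+\cD u$.

We fix bounded self-adjoint operators $\Pi_0,\Sigma_T\succcurlyeq0$ on $X$. The Macaev ideal $\Som$ consists of the compact operators whose singular values satisfy $\sum_js_j/j<\infty$.

\medskip
\noindent\textbf{Assumption (A).} \emph{We have $\cD=\cD_0+\cD_1$, where $\cD_1,\Pi_0,\Sigma_T\in\Som$ and, for some $c\ge0$,}
\begin{equation}\label{eq:A}
\|\cD_0\theta_h-\theta_h\cD_0\|\le ch\qquad(0\le h\le T).
\end{equation}

Consider first the finite-dimensional model of \citet{AB}, with $F\in L^1$ and with $B=GQ^{1/2}$ and $C=R^{-1/2}H$ square integrable. Then $\cD$ has the kernel $C(t)\Phi(t,\tau)B(\tau)1_{\tau\le t}$. It is Hilbert--Schmidt, so (A) holds with $\cD_0=0$. For a time-invariant well-posed system we can take $\cD_1=0$ and $c=0$, and only the condition on $\Pi_0,\Sigma_T$ remains. Note that the covariance of an $X$-valued Gaussian vector is always of trace class. Finally, \eqref{eq:A} is preserved when the input and output are multiplied by Lipschitz functions of time.

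\subsection{BEST ESTIMATE}

A white noise $\xi$ on a Hilbert space is a linear isometry $g\mapsto\ip{g}{\xi}$ into a space of centered Gaussian variables. For a bounded operator $L$ we set $\ip{p}{L\xi}=\ip{L^*p}{\xi}$. Let $\xi,\zeta,\dot w,\dot b$ be independent white noises on $X,X,\cU,\cY$. The state and the observations are
\begin{equation}\label{eq:model}
x(t)=\Phi(t,0)\Pi_0^{1/2}\xi+\cB_t\dot w,\qquad \dot y=\cC_0\Pi_0^{1/2}\xi+\cD\dot w+\dot b,\qquad y_T=\Sigma_T^{1/2}x(T)+\zeta .
\end{equation}
The measurement $y_T$ gives a probabilistic meaning to the terminal weight, and carries no information if $\Sigma_T=0$. For $(\eta,u)\in X\times\cU$ and $(z,v)\in X\times\cY$, put
\begin{gather*}
E_t(\eta,u)=\Phi(t,0)\Pi_0^{1/2}\eta+\cB_tu,\qquad E'_t(z,v)=\Phi(T,t)^*\Sigma_T^{1/2}z+\cC_t^*v,\\
\cO(\eta,u)=\big(\Sigma_T^{1/2}E_T(\eta,u),\ \cC_0\Pi_0^{1/2}\eta+\cD u\big).
\end{gather*}
The data $\mathbf y=(y_T,\dot y)=\cO(\xi,\dot w)+(\zeta,\dot b)$ have covariance $\Id+\cO\cO^*$. The conditional expectation of $x(t)$ is therefore $\hat x(t|T)=E_t\cO^*(\Id+\cO\cO^*)^{-1}\mathbf y$. The two kernels are
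\begin{equation}\label{eq:defK}
K(s,t)=E_s(\Id+\cO^*\cO)^{-1}E_t^*,\qquad \Lambda(s,t)=E'_s(\Id+\cO\cO^*)^{-1}(E'_t)^* .
\end{equation}
The first is the covariance of the error $x-\hat x(\cdot|T)$. The second is the covariance of the adjoint process $\hat\lambda(t)=E'_t(\Id+\cO\cO^*)^{-1}\mathbf y$.

\subsection{TWO RELATED OPTIMAL CONTROL PROBLEMS}\label{sec:control}

Define bounded self-adjoint operators $\Sigma(t),\Pi(t)\succcurlyeq0$ by
\begin{align}
\ip{\Sigma(t)a}{a}&=\min_{u\in\cU^t}\ \|u\|^2+\|\cC_ta+\cD u\|^2+\|\Sigma_T^{1/2}(\Phi(T,t)a+\cB_Tu)\|^2,\label{eq:Sigma}\\
\ip{\Pi(t)p}{p}&=\min_{v\in\pi_t\cY}\ \|v\|^2+\|\cB_t^*p+\cD^*v\|^2+\|\Pi_0^{1/2}(\Phi(t,0)^*p+\cC_0^*v)\|^2.\label{eq:Pi}
\end{align}
The second cost is the variance of $\ip{p}{x(t)}+\ip{v}{\dot y}$, so $\Pi(t)$ is the covariance of the filtering error. The unique minimizers $\hat u,\hat v$ define the closed-loop flows
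\[
\Phi_\Sigma(s,t)a=\Phi(s,t)a+\cB_s\hat u\quad(s\ge t),\qquad \Phi_\Pi(t,s)^*p=\Phi(t,s)^*p+\cC_s^*\hat v\quad(s\le t).
\]
By the principle of optimality, they compose in the same way as $\Phi$.

The quadratic part of \eqref{eq:Sigma} is given by the cost operator
\begin{equation}\label{eq:W}
W=\Id+\cD^*\cD+\cB_T^*\Sigma_T\cB_T .
\end{equation}
Write $[u,u']=\ip{Wu}{u'}$ and $\|u\|_W^2=[u,u]$, and let $P_\tau$ be the $[\cdot,\cdot]$-orthogonal projection with kernel $\cU^\tau$. Then $P_\tau u$ is the cheapest input that agrees with $u$ on $[0,\tau]$. By \eqref{eq:axioms}, it continues $u$ by the optimal control from the state $\cB_\tau u$. Hence, for $\tau\le t$,
\begin{gather}
\|P_\tau u\|_W^2=\|\pi_\tau u\|^2+\|\pi_\tau\cD u\|^2+\ip{\Sigma(\tau)\cB_\tau u}{\cB_\tau u},\label{eq:P1}\\
\cB_tP_\tau=\Phi_\Sigma(t,\tau)\cB_\tau,\label{eq:P2}\\
\big(\cC_\tau^*\cD+\Phi(T,\tau)^*\Sigma_T\cB_T\big)P_\tau=\Sigma(\tau)\cB_\tau.\label{eq:P3}
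\end{gather}
The last identity follows by differentiating \eqref{eq:Sigma} with respect to $a$, since the derivative with respect to $u$ vanishes at the minimizer.

Given $g=(\eta,u)$, write $u=\hat u+u'$, where $\hat u$ is optimal from $\Pi_0^{1/2}\eta$ at time $0$. Then
\[
\|g\|^2+\|\cO g\|^2=\ip{(\Id+\Pi_0^{1/2}\Sigma(0)\Pi_0^{1/2})\eta}{\eta}+\|u'\|_W^2,\qquad E_tg=\Phi_\Sigma(t,0)\Pi_0^{1/2}\eta+\cB_tu'.
\]
In the variables $(\eta,u')$, definition \eqref{eq:defK} becomes
\begin{equation}\label{eq:split}
K(s,t)=\Phi_\Sigma(s,0)K_0\Phi_\Sigma(t,0)^*+\cB_sW^{-1}\cB_t^*,
\end{equation}
where $K_0$ and its dual are
\[
K_0=\Pi_0^{1/2}(\Id+\Pi_0^{1/2}\Sigma(0)\Pi_0^{1/2})^{-1}\Pi_0^{1/2},\qquad
\Lambda_T=\Sigma_T^{1/2}(\Id+\Sigma_T^{1/2}\Pi(T)\Sigma_T^{1/2})^{-1}\Sigma_T^{1/2}.
\]

\begin{remark}[Duality]
Let $(\rho u)(t)=u(T-t)$. Taking adjoints in \eqref{eq:axioms} shows that
\[
\Phi^\dagger(t,s)=\Phi(T-s,T-t)^*,\qquad \cB^\dagger_t=\cC_{T-t}^*\rho,\qquad \cC^\dagger_t=\rho\cB_{T-t}^*,\qquad \cD^\dagger=\rho\cD^*\rho
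\]
is a well-posed system with input space $Y$. We equip it with $\Pi_0^\dagger=\Sigma_T$ and $\Sigma_T^\dagger=\Pi_0$. It inherits (A), because $\rho\theta_h^*\rho=\theta_h$. The definitions give $K^\dagger(T-s,T-t)=\Lambda(s,t)$, $\Sigma^\dagger(T-t)=\Pi(t)$ and $\Phi^\dagger_\Sigma(T-s,T-t)=\Phi_\Pi(t,s)^*$. Every statement about $K$ thus yields one about $\Lambda$.
\end{remark}

\section{A CAUSAL FACTORIZATION ON A FINITE HORIZON}\label{sec:fact}

To write the last term of \eqref{eq:split} as an integral, we must differentiate $P_\tau$ with respect to $\tau$. In this section $W\succcurlyeq\Id$ is any bounded self-adjoint operator on $\cU$, and $[\cdot,\cdot]$ and $P_t$ are defined from it as above. The projections $P_t$ increase from $P_0=0$ to $P_T=\Id$. They are strongly continuous in $t$, because the chain $(\cU^t)$ has no jumps. Moreover
\begin{equation}\label{eq:equiv}
P_t=P_t\pi_t,\qquad \|\pi_tu\|\le\|P_tu\|_W\le\|W\|^{1/2}\|\pi_tu\|.
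\end{equation}

\subsection{EXPONENTIAL PULSES}

For $\ka>0$, define $e_{\ka,\tau}:U\to\cU$ by
\[
(e_{\ka,\tau}v)(r)=\ka e^{\ka(r-\tau)}1_{[0,\tau]}(r)\,v .
\]
This pulse approximates an impulse at $\tau$. For $g\in\cU$, define $\cA_\ka g(\tau)\in U$ and self-adjoint operators $\Theta_\ka(\tau)$, $S_\ka(\tau)$ on $U$ by
\begin{equation}\label{eq:defS}
\ip{\cA_\ka g(\tau)}{v}=[g,P_\tau e_{\ka,\tau}v],\qquad
\ip{\Theta_\ka(\tau)v}{v}=\frac2\ka\|P_\tau e_{\ka,\tau}v\|_W^2,\qquad
S_\ka(\tau)=\Theta_\ka(\tau)+e^{-2\ka\tau}\Id .
\end{equation}
By \eqref{eq:equiv}, $\Id\preccurlyeq S_\ka\preccurlyeq\|W\|\Id$.

\begin{lem}\label{lem:bessel}
Let $V$ be a bounded causal operator on $\cU$, and define $\cA^V_\ka$ by $\ip{\cA_\ka^Vg(\tau)}{v}=[g,P_\tau Ve_{\ka,\tau}v]$. The operators $\cA_\ka^V:\cU\to\cU$ are bounded uniformly in $\ka$. If $V$ is compact, then $\|\cA^V_\ka\|\to0$ as $\ka\to\infty$.
\end{lem}

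\begin{proof}
Set $P_t=0$ for $t<0$, and $\omega(\delta)=\sup_{0\le t-s\le\delta}\|(P_t-P_s)V\|_W$. For $j\ge0$ let
\[
\Delta_j=P_{\tau-j/\ka}-P_{\tau-(j+1)/\ka},\qquad \Delta'_j=P_\tau-P_{\tau-(j+1)/\ka}.
\]
Causality gives $P_tV=P_tVP_t$ for all $t$, and hence $P_\tau V=\sum_j\Delta'_jV\Delta_j$. We have
\[
\|\Delta_je_{\ka,\tau}v\|_W\le(\ka\|W\|)^{1/2}e^{-j}\|v\|,\qquad \int_0^T\|\Delta'_jg\|_W^2\,d\tau\le\frac{j+1}{\ka}\|g\|_W^2 .
\]
The first bound comes from \eqref{eq:equiv}. The second holds because its integrand is an increment of the monotone function $\|P_\tau g\|_W^2$. By Minkowski's inequality,
\[
\|\cA_\ka^Vg\|\le\|W\|^{1/2}\|g\|_W\sum_{j\ge0}e^{-j}\sqrt{j+1}\;\omega\Big(\frac{j+1}\ka\Big).
\]
The function $\omega$ is bounded. If $V$ is compact, then $t\mapsto P_tV$ is continuous in norm, so $\omega(\delta)\to0$ as $\delta\to0$.
\end{proof}

\subsection{THE FACTORIZATION THEOREM}

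We use the following theorem of \citet[Chapter IV]{GK}. \emph{If $A$ is a positive invertible operator on $\cU$ with $A-\Id\in\Som$, then $A=(\Id+V)^*(\Id+V)$ for a unique compact causal $V$, and $\Id+V$ has a bounded causal inverse.} By uniqueness, the real case follows from the complex one.

\begin{thm}\label{thm:fact}
Let $W,W_0\succcurlyeq\Id$ be bounded self-adjoint operators on $\cU$ such that $W-W_0\in\Som$ and, for some $c\ge0$,
\begin{equation}\label{eq:contr}
\|\theta_hu\|_{W_0}\le e^{ch}\|u\|_{W_0}\qquad(u\in\cU,\ 0\le h\le T).
\end{equation}
\begin{itemize}
\item[(a)] There is a bounded causal $Z$ on $\cU$, with bounded causal inverse, such that $W=Z^*Z$. In particular $ZP_t=\pi_tZ$.
\end{itemize}
If moreover $\dim U<\infty$, then the following hold as $\ka\to\infty$, for all $g,g'\in\cU$ and $s\le t$.
\begin{itemize}
\item[(b)] The functions $\tau\mapsto\ip{S_\ka(\tau)^{-1}\cA_\ka g(\tau)}{\cA_\ka g'(\tau)}$ converge in $L^1(0,T)$ to $\ip{Zg(\tau)}{Zg'(\tau)}$. The integral of this limit over $[s,t]$ is $[(P_t-P_s)g,g']$.
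\item[(c)] $S_\ka-S^0_\ka\to0$ uniformly on $[0,T]$, where $S_\ka^0$ is defined by \eqref{eq:defS} from $W_0$.
\item[(d)] $\int_s^tP_\tau e_{\ka,\tau}S_\ka(\tau)^{-1}\cA_\ka g(\tau)\,d\tau\to(P_t-P_s)g$ in the norm of $\cU$.
\end{itemize}
\end{thm}

\begin{proof}
Let $d=\dim U\le\infty$. In Steps 1 to 5 we assume $W=W_0$.

\emph{Step 1: the derivative of $P_t$.} Since $\theta_h\cU^t\subset\cU^{t+h}$, we have $P_{t+h}\theta_h=P_{t+h}\theta_hP_t$. Thus $\|P_{t+h}\theta_hu\|_W\le e^{ch}\|P_tu\|_W$, and
\begin{equation}\label{eq:key}
0\le\frac{\|P_{t+h}u\|_W^2-\|P_tu\|_W^2}{h}\le\Big[P_{t+h}\frac{u-e^{-ch}\theta_hu}{h},\ u+e^{-ch}\theta_hu\Big].
\end{equation}
Let $\cH=\{u\in H^1(0,T;U):u(0)=0\}$, and fix a dense sequence $(u_i)$ in $\cH$. For $u\in\cH$, the right side of \eqref{eq:key} is $O(\|u\|_{H^1}^2)$. As $h\to0$ it tends to $n_t(u,u)$, where
\[
n_t(u,u')=[P_t\dot u,u']+[P_tu,\dot u']+2c\,[P_tu,u'].
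\]
By the Cauchy--Schwarz inequality, $t\mapsto[P_tu,u']$ is therefore Lipschitz, with constant $O(\|u\|_{H^1}\|u'\|_{H^1})$. By density of $(u_i)$, there is a single null set of times outside which it is differentiable for all $u,u'\in\cH$. Its derivative $q_t(u,u')$ satisfies $0\le q_t\le n_t$ as quadratic forms.

Let $\cH_t$ be the Hilbert space obtained from $(\cH,n_t)$ by quotient and completion. Then $q_t=n_t(\sQ_t\,\cdot,\cdot)$ for an operator $0\preccurlyeq\sQ_t\preccurlyeq\Id$ on $\cH_t$.

\emph{Step 2: if $d<\infty$, then $\tr\sQ_t\le d$ for almost every $t$.} Take $h$ such that $T/h$ is an integer. For $t\in h\mathbb N\cap[0,T]$, let $\cU^t_h$ be the space of step functions on this grid that are supported in $[t,T]$. Let $P^h_t$ be the $[\cdot,\cdot]$-orthogonal projection of $\cU$ with kernel $\cU_h^t$. Since $\theta_h\cU_h^t\subset\cU_h^{t+h}$, inequality \eqref{eq:key} also holds with $P^h$ in place of $P$.

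Fix $k$. For $\tau\in[t,t+h)$, let $\mathbf q^h(\tau)\preccurlyeq\mathbf n^h(\tau)$ be the symmetric matrices, on $u_1,\dots,u_k$, of the two quadratic forms in that inequality. They are uniformly bounded. The projection $P^h_{t+h}-P^h_t$ has rank $d$, so $\rank\mathbf q^h\le d$. Consequently, for every $\varepsilon>0$,
\begin{equation}\label{eq:traceh}
\tr\big((\mathbf n^h+\varepsilon\Id)^{-1}\mathbf q^h\big)\le d .
\end{equation}

Let $\mathbf q(\tau),\mathbf n(\tau)$ be the matrices of $q_\tau,n_\tau$ on the same vectors. Suppose that grid points $t_h\ge\tau$ tend to $\tau$ as $h\to0$. The spaces $\cU_h^{t_h}$ are contained in $\cU^\tau$ and approximate each of its elements, so $P^h_{t_h}\to P_\tau$ strongly. It follows that $\mathbf n^h\to\mathbf n$ pointwise. By telescoping, it also follows that $\int_0^\tau\mathbf q^h\to\int_0^\tau\mathbf q$ for every $\tau$, so $\mathbf q^h\to\mathbf q$ weakly-$*$ in $L^\infty$.

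The first factor in \eqref{eq:traceh} converges boundedly and pointwise, so the inequality passes to the limit. We get $\tr((\mathbf n+\varepsilon\Id)^{-1}\mathbf q)\le d$ almost everywhere. As $\varepsilon\downarrow0$, the left side tends to the trace of the compression of $\sQ_\tau$ to the span of $u_1,\dots,u_k$ in $\cH_\tau$. Letting $k\to\infty$ proves the claim.

\emph{Step 3: $q_t$ has rank $d$ for almost every $t$.} Let $U_0\subset U$ have finite dimension $k$, and let $\varphi_\ka(r)=e^{\ka r}-1$. Define symmetric matrices on $U_0$ by
\[
\ip{\Gamma(t)v}{v}=\|P_t\varphi_\ka v\|_W^2,\qquad \ip{N(t)v}{v}=n_t(\varphi_\ka v,\varphi_\ka v).
\]
Fix $\delta\in(0,T)$. The estimates below are for $\ka\to\infty$ and are uniform on $[\delta,T]$. By \eqref{eq:equiv}, the eigenvalues of $\Gamma(t)$ are comparable to $e^{2\ka t}/\ka$. Since $\dot\varphi_\ka=\ka\varphi_\ka+\ka$, we obtain
\[
\log\det\Gamma(t)=k(2\ka t-\log\ka)+O(1),\qquad N(t)=(1+o(1))\,2\ka\,\Gamma(t),
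\]
the second relation holding in the sense of quadratic forms.

Let $\sP_{\ka,t}$ be the orthogonal projection of $\cH_t$ onto $\varphi_\ka U_0$. It has rank $k$ for large $\ka$. The matrix of $q_t$ on this subspace is $\dot\Gamma(t)\succcurlyeq0$, so
\[
\int_\delta^T\tr(\sQ_t\sP_{\ka,t})\,dt=\int_\delta^T\tr(N^{-1}\dot\Gamma)\,dt=\frac{1+o(1)}{2\ka}\log\frac{\det\Gamma(T)}{\det\Gamma(\delta)}\longrightarrow k(T-\delta).
\]
The integrand is at most $\min(k,\rank\sQ_t)$. Hence it tends to $k$ in $L^1(\delta,T)$, and $\rank\sQ_t\ge k$ almost everywhere. This settles the case $d=\infty$.

If $d<\infty$, take $U_0=U$. Step 2 gives $\tr\sQ_t^2\le d$, so in the Hilbert--Schmidt norm
\begin{equation}\label{eq:HS}
\|\sQ_t-\sP_{\ka,t}\|_{\rm HS}^2\le2\big(d-\tr(\sQ_t\sP_{\ka,t})\big),
\end{equation}
and the right side tends to $0$ in $L^1(\delta,T)$. Along a subsequence it tends to $0$ almost everywhere. Thus $\sQ_t$ is a norm limit of orthogonal projections of rank $d$, and is itself one.

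\emph{Step 4: proof of (a).} Apply the Gram--Schmidt procedure for the form $q_t$ to $(u_i)$, discarding null remainders. For almost every $t$ it produces an orthonormal basis with $d$ elements, whose coefficients are measurable in $t$. Fix an orthonormal basis of $U$. For $u\in\cH$, let $Zu(t)\in U$ be the vector whose coordinates are those of $u$ in the Gram--Schmidt basis. Then $\|Zu(t)\|^2=q_t(u,u)$, so
\[
\|\pi_tZu\|=\|P_tu\|_W .
\]
Hence $Z$ extends to an isometry from $(\cU,\|\cdot\|_W)$ into $\cU$ which satisfies the same identity. Applying the identity to $P_tu$ and to $u-P_tu$ gives $ZP_t=\pi_tZ$.

If $f$ is orthogonal to the range of $Z$, then $\int_0^t\ip{f(r)}{Zu_i(r)}\,dr=\ip{f}{ZP_tu_i}=0$ for all $t$ and $i$. For almost every $r$ the vectors $Zu_i(r)$ span a dense subspace of $U$, so $f=0$. Therefore $Z$ is onto and $Z\cU^t=\cU^t$.

\emph{Step 5: proof of (b).} Let $d<\infty$, $u\in\cH$ and $t\in[\delta,T]$. Put $\psi=e^{-\ka t}\varphi_\ka$. On $[0,t]$ we have $\dot\psi v=e_{\ka,t}v$ and $\psi v=\ka^{-1}e_{\ka,t}v-e^{-\ka t}v$. Uniformly in $t$ and in $\|v\|\le1$, this gives
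\[
n_t(u,\psi v)=\ip{\cA_\ka u(t)}{v}+O(\ka^{-1/2}),\qquad n_t(\psi v,\psi v)=\ip{S_\ka(t)v}{v}+o(1).
\]
The first quantity is bounded, by the Cauchy--Schwarz inequality for $n_t$. Since $S_\ka\succcurlyeq\Id$, we deduce that
\[
n_t(\sP_{\ka,t}u,u)=\ip{S_\ka(t)^{-1}\cA_\ka u(t)}{\cA_\ka u(t)}+o(1).
\]
By \eqref{eq:HS}, the left side tends to $q_t(u,u)=\|Zu(t)\|^2$ in $L^1(\delta,T)$.

On $[0,\delta]$ we have $\cA_\ka u=\cA_\ka P_\delta u$. Lemma~\ref{lem:bessel} with $V=\Id$ shows that this interval contributes $O(\|P_\delta u\|_W^2)$, uniformly in $\ka$. Letting $\delta\to0$ proves (b) for $g=g'=u$. The uniform bound on $\cA_\ka$, the density of $\cH$ in $\cU$ and polarization give the general case.

\emph{Step 6: perturbation.} Let now $W$ be general, and mark with an index $0$ the objects attached to $W_0$. The Gohberg--Krein theorem gives $(Z_0^*)^{-1}WZ_0^{-1}=(\Id+V_1)^*(\Id+V_1)$. Thus (a) holds with
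\[
Z=(\Id+V_1)Z_0=Z_0(\Id+V),\qquad V=Z_0^{-1}V_1Z_0,
\]
and $V$ is compact and causal. The map $\Id+V$ is unitary from $(\cU,\|\cdot\|_W)$ onto $(\cU,\|\cdot\|_{W_0})$, and it maps each $\cU^t$ onto itself. Hence $(\Id+V)P_\tau=P_\tau^0(\Id+V)$.

Assume $d<\infty$. The functions $\ka^{-1/2}e_{\ka,\tau}v$ are bounded in $L^2$ and tend to $0$ in $L^1$, uniformly in $\tau$. By compactness, $\ka^{-1/2}\|Ve_{\ka,\tau}\|\to0$ uniformly in $\tau$, which proves (c). With $\tilde g=(\Id+V)g$ we also have
\[
\ip{\cA_\ka g(\tau)}{v}=\ip{\cA^0_\ka\tilde g(\tau)}{v}+[\tilde g,P^0_\tau Ve_{\ka,\tau}v]_0 .
\]
The last term tends to $0$ in $L^2(0,T)$ by Lemma~\ref{lem:bessel}. Since $Z_0\tilde g=Zg$, assertion (b) for $W$ follows from (b) for $W_0$ and from (c).

\emph{Step 7: proof of (d).} Put $v_\ka=1_{[s,t]}S_\ka^{-1}\cA_\ka g$, and call $g_\ka$ the integral in (d). By (b), $g_\ka$ converges weakly to $(P_t-P_s)g$, so it suffices to bound its norm. For $\sigma\le\tau$ we have $P_\sigma e_{\ka,\tau}=e^{-\ka(\tau-\sigma)}P_\sigma e_{\ka,\sigma}$. Therefore
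\begin{equation}\label{eq:norm}
\|g_\ka\|_W^2=\iint_{\sigma<\tau}\ka e^{-\ka(\tau-\sigma)}\ip{\Theta_\ka(\sigma)v_\ka(\tau)}{v_\ka(\sigma)}\,d\sigma\,d\tau
\le\frac12\int_0^T\ip{(\Theta_\ka+\bar\Theta_\ka)v_\ka}{v_\ka}\,d\tau,
\end{equation}
where $\bar\Theta_\ka(\tau)=\int_0^\tau\ka e^{-\ka h}\Theta_\ka(\tau-h)\,dh$.

We claim that $\bar\Theta_\ka-\Theta_\ka\to0$ in $L^1$. By (c), we may take $W=W_0$ to prove this. The identity $e_{\ka,\tau+h}=\theta_he_{\ka,\tau}+\pi_he_{\ka,\tau+h}$ and the first inequality of Step 1 give
\[
\Theta_\ka(\tau)-\Theta_\ka(\tau+h)+c_1(h+e^{-\ka\tau})\Id\succcurlyeq0
\]
for a constant $c_1$. Since $\Theta_\ka$ is uniformly bounded, the trace of this matrix has integral $O(h+1/\ka)$ over $[0,T-h]$. The same bound follows for the integral of $\|\Theta_\ka(\tau+h)-\Theta_\ka(\tau)\|$. Averaging in $h$ against $\ka e^{-\ka h}$ proves the claim.

By (b), $\|v_\ka(\cdot)\|^2$ is uniformly integrable along any sequence $\ka\to\infty$, and $\bar\Theta_\ka-\Theta_\ka$ is uniformly bounded. As $\Theta_\ka\preccurlyeq S_\ka$, inequality \eqref{eq:norm} yields
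\[
\limsup_\ka\|g_\ka\|_W^2\le\lim_\ka\int_0^T\ip{S_\ka v_\ka}{v_\ka}\,d\tau=\|(P_t-P_s)g\|_W^2.\qedhere
\]
\end{proof}

Under (A), the theorem applies to the cost operator \eqref{eq:W} with $W_0=\Id+\cD_0^*\cD_0$. Indeed $W-W_0\in\Som$ because $\Som$ is an ideal, and \eqref{eq:A} gives
\[
\|\theta_hu\|_{W_0}=\|(\theta_hu,\cD_0\theta_hu)\|\le\|(\theta_hu,\theta_h\cD_0u)\|+ch\|u\|\le(1+ch)\|u\|_{W_0}.
\]

\section{SOLUTION THROUGH RICCATI EQUATIONS AND KERNELS}\label{sec:kernels}

\subsection{DERIVING THE KERNELS}

Let $f_{\ka,\tau}:Y\to\cY$ be the reversed pulse, $(f_{\ka,\tau}v)(r)=\ka e^{-\ka(r-\tau)}1_{[\tau,T]}(r)v$. The responses of the system and of its dual to the pulses define the bounded operators
\[
B_\ka(\tau)=\cB_\tau e_{\ka,\tau},\qquad D_\ka(\tau)=\pi_\tau\cD e_{\ka,\tau},\qquad C_\ka(\tau)=f_{\ka,\tau}^*\cC_\tau,\qquad \bar D_\ka(\tau)=f_{\ka,\tau}^*\cD\pi^\tau .
\]
By \eqref{eq:P1}, the operator $S_\ka$ of \eqref{eq:defS} and its dual $R_\ka(\tau)=S^\dagger_\ka(T-\tau)$ are
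\begin{equation}\label{eq:SR}
S_\ka=\Id+\frac2\ka\big(D_\ka^*D_\ka+B_\ka^*\Sigma B_\ka\big),\qquad
R_\ka=\Id+\frac2\ka\big(\bar D_\ka\bar D_\ka^*+C_\ka\Pi C_\ka^*\big),
\end{equation}
where every factor is evaluated at $\tau$. For operators $I_\ka(\tau)$ and $I$ on $X$, the notation
\[
I=\int_s^t\lim_\ka I_\ka(\tau)\,d\tau
\]
will mean that, for all $p,p'\in X$, the functions $\ip{p}{I_\ka(\cdot)p'}$ converge in $L^1(s,t)$ as $\ka\to\infty$, and that their limit has integral $\ip{p}{Ip'}$.

\begin{thm}\label{thm:main}
Consider a well-posed system satisfying (A), and let $s,t\in[0,T]$. If $\dim U<\infty$, then
\begin{multline}\label{eq:K}
K(s,t)=\Phi_\Sigma(s,0)K_0\Phi_\Sigma(t,0)^*\\
+\int_0^{\min(s,t)}\lim_\ka\ \Phi_\Sigma(s,\tau)B_\ka(\tau)S_\ka(\tau)^{-1}B_\ka(\tau)^*\Phi_\Sigma(t,\tau)^*\,d\tau .
\end{multline}
If $\dim Y<\infty$, then
\begin{multline}\label{eq:L}
\Lambda(s,t)=\Phi_\Pi(T,s)^*\Lambda_T\Phi_\Pi(T,t)\\
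+\int_{\max(s,t)}^T\lim_\ka\ \Phi_\Pi(\tau,s)^*C_\ka(\tau)^*R_\ka(\tau)^{-1}C_\ka(\tau)\Phi_\Pi(\tau,t)\,d\tau .
\end{multline}
\end{thm}

\begin{remark}[The finite-dimensional case]
In the setting of \citet{AB} we have $W_0=\Id$, so $S_\ka^0=\Id$. By Theorem~\ref{thm:fact}(c) and duality, $S_\ka$ and $R_\ka$ tend uniformly to $\Id$. Moreover $B_\ka\to GQ^{1/2}$ and $C_\ka\to R^{-1/2}H$ in $L^2$, because the pulses form an approximate identity. The operators $\Sigma$ and $\Pi$ are the classical Riccati solutions. Hence \eqref{eq:K} and \eqref{eq:L} reduce to the two formulas of their main theorem.
\end{remark}

\begin{proof}
Let $k_{s,p}=W^{-1}\cB_s^*p$, so that $[k_{s,p},u]=\ip{p}{\cB_su}$. Since $\cB_s$ vanishes on $\cU^s$, we have $P_sk_{s,p}=k_{s,p}$. Therefore
\[
\ip{p}{\cB_sW^{-1}\cB_t^*p'}=[k_{s,p},k_{t,p'}]=[P_{\min(s,t)}k_{s,p},k_{t,p'}].
\]
For $\tau\le s$, identity \eqref{eq:P2} gives $[k_{s,p},P_\tau e_{\ka,\tau}v]=\ip{p}{\Phi_\Sigma(s,\tau)B_\ka(\tau)v}$, that is,
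\begin{equation}\label{eq:Ak}
\cA_\ka k_{s,p}(\tau)=B_\ka(\tau)^*\Phi_\Sigma(s,\tau)^*p .
\end{equation}
Theorem~\ref{thm:fact}(b) on $[0,\min(s,t)]$, together with \eqref{eq:split}, proves \eqref{eq:K}. Formula \eqref{eq:L} is \eqref{eq:K} for the dual system, for which $B^\dagger_\ka(T-\tau)=C_\ka(\tau)^*$.
\end{proof}

The same matrices enter the Riccati and closed-loop equations. For $s\le\tau\le t$, define the gains
\begin{align*}
L_\ka(\tau,s)&=B_\ka(\tau)^*\Sigma(\tau)\Phi(\tau,s)+D_\ka(\tau)^*\cC_s,\\
M_\ka(t,\tau)&=\Phi(t,\tau)\Pi(\tau)C_\ka(\tau)^*+\cB_t\bar D_\ka(\tau)^* .
\end{align*}

\begin{prop}\label{prop:riccati}
Assume (A), and let $s\le t$. If $\dim U<\infty$, then
\begin{align*}
\Sigma(s)&=\Phi(T,s)^*\Sigma_T\Phi(T,s)+\cC_s^*\cC_s-\int_s^T\lim_\ka L_\ka(\tau,s)^*S_\ka(\tau)^{-1}L_\ka(\tau,s)\,d\tau,\\
\Phi_\Sigma(t,s)&=\Phi(t,s)-\int_s^t\lim_\ka\Phi_\Sigma(t,\tau)B_\ka(\tau)S_\ka(\tau)^{-1}L_\ka(\tau,s)\,d\tau .
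\end{align*}
If $\dim Y<\infty$, then
\begin{align*}
\Pi(t)&=\Phi(t,0)\Pi_0\Phi(t,0)^*+\cB_t\cB_t^*-\int_0^t\lim_\ka M_\ka(t,\tau)R_\ka(\tau)^{-1}M_\ka(t,\tau)^*\,d\tau,\\
\Phi_\Pi(t,s)&=\Phi(t,s)-\int_s^t\lim_\ka M_\ka(t,\tau)R_\ka(\tau)^{-1}C_\ka(\tau)\Phi_\Pi(\tau,s)\,d\tau .
\end{align*}
\end{prop}

\begin{proof}
Fix $a\in X$ and put $g=W^{-1}(\cD^*\cC_s+\cB_T^*\Sigma_T\Phi(T,s))a$. The cost \eqref{eq:Sigma} at time $s$ equals
\[
\|\Sigma_T^{1/2}\Phi(T,s)a\|^2+\|\cC_sa\|^2+2[g,u]+\|u\|_W^2 .
\]
Its minimizer over $\cU^s$ is $\hat u=-(\Id-P_s)g$. At $\hat u$ the last two terms add up to $-[(\Id-P_s)g,g]$, and $\ip{p}{\cB_t\hat u}=-[(P_t-P_s)k_{t,p},g]$.

For $\tau\ge s$, split $\cC_sa=\pi_\tau\cC_sa+\cC_\tau\Phi(\tau,s)a$. Using $\pi_\tau\cD P_\tau=\pi_\tau\cD$ and \eqref{eq:P3}, we find
\[
[g,P_\tau e_{\ka,\tau}v]=\ip{\cC_sa}{D_\ka(\tau)v}+\ip{\Phi(\tau,s)a}{\Sigma(\tau)B_\ka(\tau)v}.
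\]
Thus $\cA_\ka g(\tau)=L_\ka(\tau,s)a$. The first two equations now follow from Theorem~\ref{thm:fact}(b), from \eqref{eq:Ak} and from polarization. The last two follow by duality.
\end{proof}

\subsection{THE CORRECTED INTENSITIES}\label{sec:examples}

Consider a time-invariant system with generator $F$, control operator $B$ and transfer function $\mathbf G$. For large $\ka$, the input $e^{\ka t}v$ and the initial state $(\ka-F)^{-1}Bv$ produce the state $e^{\ka t}(\ka-F)^{-1}Bv$ and the output $e^{\ka t}\mathbf G(\ka)v$. For fixed $\tau>0$, up to errors that are exponentially small in $\ka$, the operator $B_\ka(\tau)$ is therefore $\ka(\ka-F)^{-1}B$, and $S_\ka(\tau)$ is
\[
\Id+\mathbf G(\ka)^*\mathbf G(\ka)+2\ka\,B^*(\ka-F^*)^{-1}\Sigma(\tau)(\ka-F)^{-1}B .
\]
The last term disappears in the limit when $B$ is bounded. It can survive when the noise reaches the sensor through a delay. For commensurate delays the limit is given by a discrete problem.

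\begin{prop}\label{prop:delay}
Assume (A), $\dim U<\infty$ and $\cD_0=\sum_{j\ge0}D_j\theta_{jh}$, with $h>0$ and constant bounded $D_j:U\to Y$. If $\tau>0$ and $nh<T-\tau<(n+1)h$, then $S_\ka(\tau)\to S^{(n)}$, where
\[
\ip{S^{(n)}v_0}{v_0}=\min_{v_1,\dots,v_n\in U}\ \sum_{i=0}^n\Big(\|v_i\|^2+\Big\|\sum_{j=0}^iD_{i-j}v_j\Big\|^2\Big).
\]
\end{prop}

\begin{proof}
By Theorem~\ref{thm:fact}(c) we may take $W=W_0$. Choose $\delta\in(0,\tau)$ with $T-\tau+\delta<(n+1)h$. Restricting the pulse to $[\tau-\delta,\tau]$ changes $S_\ka(\tau)$ by $o(1)$. The cost couples only times that are congruent modulo $h$. Each $r\in[\tau-\delta,\tau]$ has exactly $n$ later such times in $[0,T]$, all of them after $\tau$. Minimizing in each congruence class gives the cost $\ip{S^{(n)}v}{v}\int_{\tau-\delta}^\tau\ka^2e^{2\ka(r-\tau)}dr$, and this integral is asymptotic to $\ka/2$.
\end{proof}

\begin{remark}[The uncorrected formula is false]
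Take the transport equation $\partial_tx+\partial_zx=0$ on $X=L^2(0,1)$, with $x(t,0)=\dot w(t)$ and $\dot y(t)=x(t,1)+\dot b(t)$. Let $T>2$ and $\Pi_0=\Sigma_T=0$. Here $(\cB_tu)(z)=u(t-z)$ and $\cD=\theta_1$, so $S_\ka(\tau)\to2$ for $0<\tau<T-1$.

For $u\in\cU^t$, the functions $\cC_ta$ and $\cD u$ have disjoint supports. The optimal control is therefore zero, and $\Phi_\Sigma=\Phi$. The operator $W$ is multiplication by $1+1_{[0,T-1]}$, so \eqref{eq:split} gives $K(t,t)=\frac12\Id$ for $1\le t\le T-1$. With $S_\ka$ replaced by $\Id$, formula \eqref{eq:K} would give $\cB_t\cB_t^*=\Id$.
\end{remark}

\begin{remark}[The limit cannot be taken factor by factor]
The function $\mathbf G(z)=\cos\log\log(e+z)$ is bounded and analytic in the right half-plane, so it is the transfer function of a time-invariant well-posed system \citep{Sal}. We have $\mathbf G(i\ka\omega)-\mathbf G(\ka)\to0$ for each real $\omega\ne0$. By Plancherel's theorem, $\ka^{-1/2}\|\cD e_{\ka,\tau}-\mathbf G(\ka)e_{\ka,\tau}\|\to0$. For $\Sigma_T=0$ and $\tau>0$, it follows that $S_\ka(\tau)=1+\mathbf G(\ka)^2+o(1)$, which has no limit. Theorem~\ref{thm:main} applies nonetheless.
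\end{remark}

\section{IDENTIFYING THE RKHS}\label{sec:rkhs}

Let $\cS^x$ be the space of trajectories $x(t)=E_t(\eta,u)$, and $\cS^\lambda$ the space of information vectors $\lambda(t)=E'_t(z,v)$. We equip them with the norms
\begin{align*}
\|x\|_{\cS^x}^2&=\min\ \|\eta\|^2+\|u\|^2+\ip{\Sigma_Tx(T)}{x(T)}+\|\cC_0x(0)+\cD u\|^2,\\
\|\lambda\|_{\cS^\lambda}^2&=\min\ \|z\|^2+\|v\|^2+\ip{\Pi_0\lambda(0)}{\lambda(0)}+\|\cB_T^*\lambda(T)+\cD^*v\|^2,
\end{align*}
where each minimum is over the pairs that represent the given function. In finite dimension these are the spaces of \citet{AB}. Identifying their kernels is a general Hilbert space fact. The factorization adds a closed-loop description, in which the output terms disappear from the norms.

\begin{thm}\label{thm:rkhs}
The spaces $\cS^x$ and $\cS^\lambda$ are RKHSs with kernels $K$ and $\Lambda$. Under (A), for $U$ and $Y$ of any dimension, there are bounded operators $\tilde\cB_t:\cU\to X$ and $\tilde\cC_t:X\to\cY$ such that, for $s\le t$,
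\begin{align}
K(s,t)&=\Phi_\Sigma(s,0)K_0\Phi_\Sigma(t,0)^*+\tilde\cB_s\tilde\cB_t^*,&\tilde\cB_t\pi_s&=\Phi_\Sigma(t,s)\tilde\cB_s,\label{eq:canK}\\
\Lambda(s,t)&=\Phi_\Pi(T,s)^*\Lambda_T\Phi_\Pi(T,t)+\tilde\cC_s^*\tilde\cC_t,&\pi^t\tilde\cC_s&=\tilde\cC_t\Phi_\Pi(t,s).\label{eq:canL}
\end{align}
In that case $\cS^x$ consists of the functions $t\mapsto\Phi_\Sigma(t,0)K_0^{1/2}\eta+\tilde\cB_tu$, with squared norm $\min(\|\eta\|^2+\|u\|^2)$. Likewise $\cS^\lambda$ consists of the functions $t\mapsto\Phi_\Pi(T,t)^*\Lambda_T^{1/2}z+\tilde\cC_t^*v$, with squared norm $\min(\|z\|^2+\|v\|^2)$.
\end{thm}

\begin{proof}
Let $J_t$ be bounded operators from a Hilbert space into $X$. The functions $t\mapsto J_tg$, normed by the least norm of a representative $g$, form the RKHS with kernel $J_sJ_t^*$ \citep{CDT}. The choices $J_t=E_t(\Id+\cO^*\cO)^{-1/2}$ and $J_t=E'_t(\Id+\cO\cO^*)^{-1/2}$ prove the first assertion.

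Under (A), take $Z$ from Theorem~\ref{thm:fact}(a) and set $\tilde\cB_t=\cB_tZ^{-1}$. The formula for $K$ is \eqref{eq:split}. By \eqref{eq:P2}, $\tilde\cB_t\pi_s=\cB_tP_sZ^{-1}=\Phi_\Sigma(t,s)\tilde\cB_s$. Duality gives \eqref{eq:canL}. The last assertions follow from the same general fact, since a kernel determines its RKHS.
\end{proof}

\begin{remark}[Forward and backward Markov processes]
Under (A), the smoothing error has the law of $\Phi_\Sigma(t,0)K_0^{1/2}\xi+\tilde\cB_t\dot w$, the state of the closed-loop system driven by white noise. This extends the representation of \citet[Theorem 3.7]{Kur}. Similarly, $\hat\lambda$ has the law of the backward Markov process $\Phi_\Pi(T,t)^*\Lambda_T^{1/2}\zeta+\tilde\cC_t^*\dot b$. In finite dimension, $\hat\lambda$ is the Bryson--Frazier adjoint variable \citep{KSH}.
\end{remark}

\section{COMPLEMENTS ON THE FILTER AND SMOOTHER}\label{sec:filter}

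We now take $\Sigma_T=0$. Let $\cF_t$ be the $\sigma$-algebra generated by $\pi_t\dot y$, and let $\hat x(t)=\bE[x(t)|\cF_t]$. The averaged prediction error is
\[
\iota_\ka(\tau)=f_{\ka,\tau}^*\dot y-C_\ka(\tau)\hat x(\tau).
\]

\begin{prop}\label{prop:filter}
Assume (A) and $\Sigma_T=0$. There is a bounded causal operator $Z'$ on $\cY$, with bounded causal inverse, such that $(Z')^{-1}\dot y$ is a white noise generating the filtration $(\cF_t)$. If moreover $\dim Y<\infty$, then
\begin{align*}
\hat x(t)&=\lim_\ka\int_0^tM_\ka(t,\tau)R_\ka(\tau)^{-1}\iota_\ka(\tau)\,d\tau,\\
\hat x(t|T)&=\hat x(t)+\lim_\ka\int_t^T\Pi(t)\Phi_\Pi(\tau,t)^*C_\ka(\tau)^*R_\ka(\tau)^{-1}\iota_\ka(\tau)\,d\tau .
\end{align*}
The limits hold in mean square after pairing with any $p\in X$.
\end{prop}

\begin{proof}
The covariance of $\dot y$ is $\Id+\cD\cD^*+\cC_0\Pi_0\cC_0^*=\rho W^\dagger\rho$, where $W^\dagger$ is the cost operator of the dual system. Write $W^\dagger=Z^*Z$ by Theorem~\ref{thm:fact}(a), and put $Z'=\rho Z^*\rho$. This operator and its inverse are causal, and $\dot y$ has covariance $Z'(Z')^*$. The first assertion follows.

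The map $v\mapsto\ip{\rho v}{\dot y}$ is an isometry from $(\cY,\|\cdot\|_{W^\dagger})$ onto the Gaussian space of the observations. It turns $P^\dagger_{T-\tau}$ into $\Id-\bE[\,\cdot\,|\cF_\tau]$. Since $\pi^\tau\dot y=\cC_\tau x(\tau)+\cD\pi^\tau\dot w+\pi^\tau\dot b$, the projected pulse corresponds to
\[
f_{\ka,\tau}^*\dot y-\bE[f_{\ka,\tau}^*\dot y\,|\,\cF_\tau]=\iota_\ka(\tau)=C_\ka(\tau)\epsilon(\tau)+\bar D_\ka(\tau)\dot w+f_{\ka,\tau}^*\dot b,
\]
where $\epsilon=x-\hat x$. Let $\gamma=\ip{p}{x(t)}$. Theorem~\ref{thm:fact}(d), applied to the element representing $\bE[\gamma|\cF_T]$, gives for $r\le r'$
\[
\bE[\gamma|\cF_{r'}]-\bE[\gamma|\cF_r]=\lim_\ka\int_r^{r'}\ip{\bE[\gamma\,\iota_\ka(\tau)]}{R_\ka(\tau)^{-1}\iota_\ka(\tau)}\,d\tau .
\]

It remains to compute the covariances. For $\tau\le t$ we have $x(t)=\Phi(t,\tau)x(\tau)+\cB_t\pi^\tau\dot w$, so $\bE[\gamma\,\iota_\ka(\tau)]=M_\ka(t,\tau)^*p$.

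For $\tau\ge t$, only the term $C_\ka(\tau)\epsilon(\tau)$ is correlated with $\gamma$, and $\gamma$ may be replaced by $\ip{p}{\epsilon(t)}$. For $p'\in X$, let $\hat v$ be the minimizer in \eqref{eq:Pi} at time $\tau$, so that $\ip{p'}{\epsilon(\tau)}=\ip{p'}{x(\tau)}+\ip{\hat v}{\dot y}$. This variable is the sum of $\ip{\Phi_\Pi(\tau,t)^*p'}{x(t)}$, an $\cF_t$-measurable term, and terms involving only the noises after $t$. Hence $\bE[\gamma\,\iota_\ka(\tau)]=C_\ka(\tau)\Phi_\Pi(\tau,t)\Pi(t)p$. The choices $[r,r']=[0,t]$ and $[r,r']=[t,T]$ give the two formulas.
\end{proof}

\section{SUMMARY OF RESULTS}\label{sec:summary}

Under (A), both kernels keep their finite-dimensional structure: an endpoint term, plus the covariance generated by white noise along a closed-loop flow. Table~\ref{tab} lists the ingredients of the explicit formulas.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
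\begin{tabular}{|l|c|c|}
\hline
 & Trajectory kernel $K$ & Information kernel $\Lambda$\\ \hline
RKHS and flow & $\cS^x$, $\Phi_\Sigma$ & $\cS^\lambda$, $\Phi_\Pi$\\ \hline
Intensity in finite dimension & $GQG^*$ & $H^*R^{-1}H$\\ \hline
Intensity under (A) & $B_\ka S_\ka^{-1}B_\ka^*$ & $C_\ka^*R_\ka^{-1}C_\ka$\\ \hline
Condition for the explicit formula & $\dim U<\infty$ & $\dim Y<\infty$\\ \hline
\end{tabular}
\caption{The two kernels. The limit $\ka\to\infty$ is taken after composition with the flows.}\label{tab}
\end{table}

\noindent\textbf{Comparison with previous results.}
\begin{itemize}
\item Theorems~\ref{thm:main} and~\ref{thm:rkhs} contain the kernel formulas and the RKHS identifications of \citet{AB}. They add systems, such as boundary-driven transport equations, for which the original formulas are false.
\item The corrected weight of \citet{Sta97} and \citet{WW} is stationary. On a finite horizon it depends on the remaining time, as Proposition~\ref{prop:delay} shows. We assume no regularity at infinity of the transfer function or of a spectral factor.
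\item The factorization of \citet{GK} corresponds to $W_0=\Id$ in Theorem~\ref{thm:fact}(a). Steps 1 to 5 of our proof do not use it, and they allow $W_0-\Id$ to be noncompact.
\end{itemize}

\noindent\textbf{Conclusion.} The kernel formulas extend beyond bounded coefficients because delaying an input by $h$ increases its cost by at most a factor $1+O(h)$, up to a Macaev-class term. Three questions remain open. We have not proved the explicit integrands for infinitely many channels. We have shown that $\Sigma$ and $\Pi$ solve the equations of Proposition~\ref{prop:riccati}, but not that they are the only solutions. Finally, (A) does not in general allow merely measurable gains on the noncompact part of $\cD$.

\section*{Appendix}
\subsection*{A.1 Compact perturbations can destroy the integral representation}

We use the following case of the similarity theorem for nests \citep{Lar,Dav}. \emph{Let $\mu$ be a nonatomic probability measure with support $[0,1]$, and let $\varepsilon>0$. There is an invertible operator $\Omega:L^2(0,1;\mathbb C)\to L^2(\mu;\mathbb C)$, equal to a unitary plus a compact operator of norm less than $\varepsilon$, which maps $L^2([t,1],dr)$ onto $L^2([t,1],\mu)$ for every $t$.} The use of such similarities to obstruct factorization is due to Larson.

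\begin{prop}\label{prop:counter}
There is a well-posed system with $T=2$, $\dim U=\dim Y=2$, $\Pi_0=\Sigma_T=0$ and $\cD-\theta_1$ compact, such that for every $p\ne0$ the function
\[
m_p(\tau)=\ip{p}{\Phi_\Sigma(1,\tau)K(\tau,\tau)\Phi_\Sigma(1,\tau)^*p},\qquad0\le\tau\le1,
\]
is nonconstant and singular. For this system \eqref{eq:K} fails, and no operators $\tilde\cB_t$ satisfy \eqref{eq:canK}.
\end{prop}

\begin{proof}
Take $\mu$ singular with respect to Lebesgue measure, and $\varepsilon=1/4$. Then $2\Omega^*\Omega-\Id$ is positive, and its square root $\Xi$ differs from $\Id$ by a compact operator. Regard $U=Y=\mathbb C$ and $X=L^2(0,1;\mathbb C)$ as real Hilbert spaces, and extend the elements of $X$ by zero to $(0,2)$. Set
\[
\Phi(t,s)=\Id,\qquad \cB_t=\pi_{\min(t,1)},\qquad \cC_t=\pi^t\theta_1\Xi,\qquad \cD=\theta_1\Xi\pi_1 .
\]
The operator $\cD$ is causal, because it maps inputs on $(0,1)$ to outputs on $(1,2)$. The relations \eqref{eq:axioms} are immediate, and $\cD-\theta_1=\theta_1(\Xi-\Id)\pi_1$ is compact.

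We have $\|u\|_W^2=2\|\Omega\pi_1u\|^2+\|\pi^1u\|^2$. For $\tau\le1$, identities \eqref{eq:split} and \eqref{eq:P2} and the mapping property of $\Omega$ give
\[
m_p(\tau)=\|P_\tau k_{1,p}\|_W^2=2\int_{[0,\tau]}|\Omega k_{1,p}|^2\,d\mu,
\]
where $k_{1,p}=W^{-1}\cB_1^*p$ is nonzero and supported in $[0,1]$. This function is nonconstant and singular.

If \eqref{eq:canK} held, then $m_p(\tau)=\|\pi_\tau\tilde\cB_1^*p\|^2$ would be absolutely continuous. If \eqref{eq:K} held, the composition rule for $\Phi_\Sigma$ would express $m_p(\tau)$ as the integral over $[0,\tau]$ of the limiting $L^1$ integrand of $\ip{p}{K(1,1)p}$. This would again make $m_p$ absolutely continuous.
\end{proof}

\end{document}
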